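# Optimal Rates for Partial Identification of Treatment Effects in Linear Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bounds on treatment effects obtained by optimizing over all causal models close to the data. Balazadeh, Syrgkanis and Krishnan (2022) proved that such bounds are consistent, without a rate, for linear structural causal models (SCMs) with uniform latent variables and bounded parameters. We allow arbitrary unknown latent distributions and determine the rate. If the latent variables are non-Gaussian, the bounds approach the sharp bounds at the optimal rate $n^{-1/2}$ in every causal graph, with no identifiability, faithfulness, genericity or moment condition. Removing the bound on the coefficients costs only an arbitrarily slowly growing factor. If the latent variables are Gaussian, the rate is polynomial, with worst-case exponent $2^{-\Theta(|E|)}$ over graphs with $|E|$ edges. If both kinds occur, the bounds remain consistent under bounded coefficients. However, a single Gaussian latent variable can then rule out every rate for every estimator, and it can rule out consistency when the coefficients are unbounded.

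## 1 Introduction

Decisions based on observational data must allow for hidden confounding. When confounding prevents identification of a treatment effect, one can still report the range of effects that agree with the data and the causal graph. Balazadeh et al. [1] estimate this range by minimizing and maximizing the effect over generative models within distance $\alpha_n$ of the empirical distribution. Their main theorem shows that, for linear SCMs, the two values converge to the sharp bounds.

That theorem assumes uniform latent variables and a compact parameter space. It also gives no information on how loose the bounds are at a finite sample size, an issue its authors list among their limitations. We address all three points.

The usual route to a rate is to show that a model which nearly fits the data has parameters near those of a model which fits exactly. Here that route loses at least a square root (Example 1). We use instead that the effect is affine in each structural equation separately. We replace the equations by independent random ones with the same means, which preserves the expected effect. For non-Gaussian data, this can be done so that a model with misfit $\epsilon$ becomes an *exact* fit with probability $1-O(\epsilon)$.

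The paper makes three contributions.

- We prove consistency for arbitrary latent distributions in every graph, with rate $n^{-1/2}$ for non-Gaussian models and a polynomial rate for Gaussian models (Theorem 1 and Corollary 1). The same procedure is used in all cases, and its coverage holds at every sample size.
- We remove the bound on the coefficients for non-Gaussian and for Gaussian models (Theorem 2).
- We prove matching lower bounds (Theorem 3) and find the exact exponent for the uniform class of [1] (Proposition 1).

The table summarizes the worst case over graphs.

| True latent variables | Bounded coefficients | Unbounded coefficients |
|---|---|---|
| All non-Gaussian | $n^{-1/2}$ | $n^{-1/2}$ times any diverging factor, if the sharp bounds are finite |
| All Gaussian | $n^{-2^{-\Theta(\lvert E\rvert)}}$ | consistent |
| Both kinds | consistent, but no rate is possible | no consistent estimator exists |

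## 2 Problem Setup & Background

**Data generating model.** The known acyclic graph $\mathcal G$ has scalar observed nodes $V=(V_1,\dots,V_d)$, including the treatment $T$ and the outcome $Y$. It also has $k\ge1$ scalar latent root nodes $U=(U_1,\dots,U_k)$. The children of $U_j$ form a nonempty set $C_j\subseteq[d]$. These sets are arbitrary and may repeat, and singletons represent private noise. We write $E$ for the set of all edges, including those from latent nodes.

**Definition 1 (Linear SCMs).** A linear SCM $\mathcal M$ on $\mathcal G$ is a system

$$V=c+BV+\Lambda U,$$

where $B_{vu}=0$ unless $V_u\to V_v$ is an edge, $\Lambda_{vj}=0$ unless $v\in C_j$, and the $U_j$ are independent with arbitrary laws. The law of $V$ is $P_{\mathcal M}$. For $R\in(0,\infty]$, the class $\mathfrak L_R$ consists of the models with all $|B_{vu}|\le R$.

We call a model *non-Gaussian* if no $U_j$ is Gaussian, and *Gaussian* if every $U_j$ is. Constants count as Gaussian. Any coefficient may vanish, so a non-Gaussian model may have inactive latent variables.

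**Treatment effects and partial identification.** Under the intervention $T=t$, the outcome $Y_t$ is affine in $t$ with slope

$$\tau(B)=[(I-B)^{-1}]_{YT}=\sum_{\text{directed paths from }T\text{ to }Y}\ \prod_{(u\to v)\in\text{path}}B_{vu}. \tag{1}$$

The average treatment derivative (ATD) of [1] is therefore $\tau(B)$. The average treatment effect (ATE) of $t$ relative to $t_0$ is $(t-t_0)\tau(B)$.

**Definition 2 (Sharp Bounds).** Let $P$ be the true law of $V$. A model is *compatible* if $P_{\mathcal M}=P$. The identified set $\mathcal I_R$ is the set of ATDs of compatible models in $\mathfrak L_R$. Its infimum and supremum are the sharp bounds $\underline\tau_R$ and $\overline\tau_R$.

**Distances between distributions.** We use the Wasserstein distance $W_1$ and the maximum mean discrepancy (MMD) with kernel $e^{-|x-y|^2/2}$ [8]. If $\Phi$ is the feature map of this kernel and $\varphi$ denotes a characteristic function, then

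$$\mathrm{MMD}(P,Q)^2=\|\mathbb E_P\Phi-\mathbb E_Q\Phi\|^2=\mathbb E_{t\sim N(0,I)}|\varphi_P(t)-\varphi_Q(t)|^2 .$$

We have $\|\Phi(x)\|=1$ and $\|\Phi(x)-\Phi(y)\|\le\min(\sqrt2,|x-y|)$, so $\mathrm{MMD}\le W_1$. This MMD metrizes weak convergence [17].

## 3 Related Work

**Partial identification with generative models.** The closest work is [1], whose program we adopt. Tan, Blanchet and Syrgkanis [18] treat bounded Lipschitz SCMs. They show that the limit points of the estimated lower bound lie between the true effect and the sharp bound for a slightly larger Lipschitz class. Their theorem for general graphs has no rate. Zhu et al. [21] study discrete models and expand the bound along a solution path that is assumed to be smooth. General rates for set estimation [3] require the criterion to grow polynomially away from the identified parameter set. The growth that would give rate $n^{-1/2}$ fails in our setting.

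**Linear causal models.** Identification with non-Gaussian latent variables is studied in [10, 16, 19, 20], typically under faithfulness or for generic coefficients. Rates in independent component analysis are known for invertible mixing [2] and under conditioning and moment assumptions [7]. We allow vanishing and parallel columns, and effects that are not identified. Dörfler et al. [4] encode polynomial systems in linear SCMs to prove computational hardness. We use an encoding in that spirit for a statistical lower bound. The role of Gaussian factors in identification goes back to Reiersøl [15], and our impossibility results resemble the one-sided phenomena of Donoho [5].

**Proof techniques.** Lemma 2 is a quantitative form of the classical Darmois–Skitovich argument [6, 11]. Independent randomized rounding comes from combinatorial optimization [14]. The Gaussian case uses the Łojasiewicz inequality of Kurdyka and Spodzieja [12].

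## 4 Partial Identification with Unknown Latent Distributions

We first define the program and state its guarantees. We then show that they are optimal, and finish with a finite generator and an explicit radius.

### 4.1 The constrained program

Let $P^n$ be the empirical law of $n$ independent samples from $P$, and let $D$ be either $W_1$ or MMD. Define

$$(\hat l_n,\hat u_n)=\Big(\inf_{\mathcal M\in\mathfrak L_R}\tau(B),\ \sup_{\mathcal M\in\mathfrak L_R}\tau(B)\Big)\quad\text{s.t.}\quad D(P_{\mathcal M},P^n)\le\alpha_n. \tag{2}$$

For $D=W_1$, this is the program of [1] with the latent laws left free. The search always ranges over all latent laws, Gaussian or not.

### 4.2 Theoretical guarantees and extension to unbounded coefficients

Put $\gamma=1/(d\cdot81^{|E|})$. The main result is proved in Appendix A.

**Theorem 1 (Tight Bounds with Rates).** Let $\mathcal G$ be any graph, let $R<\infty$, and let the true model be any element of $\mathfrak L_R$. There is a nondecreasing function $\omega$ such that, whenever $D(P^n,P)\le\alpha_n$,

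$$0\le\underline\tau_R-\hat l_n\le\omega(\alpha_n),\qquad 0\le\hat u_n-\overline\tau_R\le\omega(\alpha_n). \tag{3}$$

Moreover:

1. $\omega(\alpha)\to0$ as $\alpha\to0$.
2. If the true model is non-Gaussian, then $\omega(\alpha)\le K\alpha$.
3. If the true model is Gaussian, then $\omega(\alpha)\le K\alpha^\gamma$.

The function $\omega$ and the constant $K$ depend only on $\mathcal G$, $P$ and $R$.

Setting $R=\infty$ in (2) can give an infinite bound on an identified effect (Example 2). Letting $R$ grow slowly avoids this, as we prove in Appendix B.

**Theorem 2 (Unbounded Coefficients).** Let the true model lie in $\mathfrak L_\infty$, and solve (2) with $R=R_n\to\infty$ and $\alpha_n\to0$. There is a constant $K$, depending only on $\mathcal G$ and $P$, such that the following holds for all large $n$ whenever $D(P^n,P)\le\alpha_n$.

1. For a non-Gaussian model, $\mathcal I_\infty$ is either finite or all of $\mathbb R$. If it is finite, then $\underline\tau_\infty-\hat l_n$ and $\hat u_n-\overline\tau_\infty$ lie in $[0,KR_n^{2d}\alpha_n]$.
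2. For a Gaussian model, $\hat l_n\ge\underline\tau_\infty-KR_n^{3d}\alpha_n^\gamma$ and $\hat u_n\le\overline\tau_\infty+KR_n^{3d}\alpha_n^\gamma$.

On the same event, $\hat u_n\ge\overline\tau_{R_n}$ and $\hat l_n\le\underline\tau_{R_n}$, and these sharp bounds tend to $\overline\tau_\infty$ and $\underline\tau_\infty$. Hence $R_n=\log n$ and a polynomially decaying valid radius give consistency in both cases, including when the sharp bounds are infinite.

Fixing the latent laws, as in [1], gives a smaller class with its own sharp bounds. Its exact exponent is derived in Appendix E.

**Proposition 1 (Uniform Latent Variables).** In Definition 2 and in (2), replace $\mathfrak L_R$ by the models with $c=0$, $U_j\sim\mathrm{Unif}[0,1]$ and $(B,\Lambda)$ in a compact polytope $\Theta$. If the true model is in this class and $D=W_1$, then (3) holds with $\omega(\alpha)=K\sqrt\alpha$. The exponent $1/2$ cannot be improved in general.

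### 4.3 Optimality

Call a statistic $\tilde u_n$ a *valid upper bound* if $\Pr(\tilde u_n\ge\tau(B))\ge3/4$ under every model in $\mathfrak L_R$. The next result, proved in Appendix C, is not specific to program (2).

**Theorem 3 (Lower Bounds).** Let $1\le R<\infty$.

1. There is a non-Gaussian model under which every valid upper bound satisfies $\tilde u_n-\overline\tau_R\ge1/(2\sqrt n)$ with probability at least $1/2$.
2. For every $m\ge1$, there are a graph with $O(m)$ nodes and edges, a Gaussian model on it, and $c_m>0$ with the following property. For all large $n$, every valid upper bound satisfies $\tilde u_n-\overline\tau_R\ge c_mn^{-1/2^{m+1}}$ with probability at least $1/2$.
3. There is a graph with two observed nodes such that, for every estimator $\tilde u_n$ and every positive sequence $r_n\to0$, the error $\tilde u_n-\overline\tau_R$ fails to be $O_P(r_n)$ under some model in $\mathfrak L_R$ with exactly one Gaussian latent variable.
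4. There is a graph with three observed nodes on which no estimator converges in probability to $\overline\tau_\infty\in\mathbb R\cup\{\infty\}$ under all models with exactly one Gaussian latent variable.

### 4.4 A finite generator and an explicit radius

Let $\mathfrak N_R^n\subset\mathfrak L_R$ consist of the models in which each $U_j$ is generated from a $\mathrm{Unif}[0,1]$ input by a ReLU network with one hidden layer of $2n$ units.

**Corollary 1.** In the setting of Theorem 1, fix $\delta\in(0,1)$ and solve (2) over either $\mathfrak L_R$ or $\mathfrak N_R^n$, with

$$D=\mathrm{MMD},\qquad\alpha_n=\frac{k+2+\sqrt{\log(1/\delta)}}{\sqrt n}.$$

For every $n$, (3) holds with probability at least $1-\delta$. For a non-Gaussian model, the interval then contains the whole identified set and exceeds the sharp bounds by at most $K\sqrt{\log(e/\delta)/n}$. Multiplying the interval by $t-t_0$ gives the corresponding statements for the ATE.

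The proof is in Appendix D. The radius requires no knowledge of $P$.

## 5 Examples

**Example 1 (The coefficients are less stable than the bounds).** Take edges $T\to Y_1$ and $T\to Y_2$, with coefficients $\beta_1,\beta_2$, and latent child sets $\{T,Y_1\}$ and $\{T,Y_2\}$. Let $P$ be the law of $(U_1+U_2,0,0)$ with $U_j\sim\mathrm{Unif}[0,1]$. By (9) in Appendix B, the compatible coefficients are those with $\beta_1\beta_2=0$.

Now set $Y_1=-sT+2sU_1$ and $Y_2=sT-2sU_2$. Both equal $s(U_1-U_2)$, which has mean zero given $T$. A Taylor expansion of the characteristic function shows that the MMD to $P$ is $O(s^2)$. Yet the coefficients $(-s,s)$ are at distance $|s|$ from the compatible set. Thus Theorem 1(2) cannot follow from a linear error bound on the coefficients.

**Example 2 (The search must be truncated).** Take $Z\to T\to Y$, with coefficients $\beta$ and $\tau$, and latent child sets $\{Z\}$ and $\{Z,T,Y\}$. The first latent variable enters $V$ along $(1,\beta,\beta\tau)$, and the second along an arbitrary vector. Let $V=(1,1,0)U_1+(1,0,1)U_2$ with $U_j\sim\mathrm{Unif}[0,1]$.

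By Lemma 2, a compatible model uses both of these directions, which forces $\tau=0$. However, the model with directions $(1,1/R,1)$ and $(1,1,0)$ has effect $R$ and lies within $W_1$-distance $1/R$ of $P$. Without truncation, $\hat u_n=\infty$ whenever $D(P^n,P)<\alpha_n$.

## 6 Conclusion, Limitations and Future Work

In linear SCMs with bounded coefficients, distributionally constrained bounds are consistent without any knowledge of the latent laws. Their worst-case accuracy is governed by Gaussianity, and for non-Gaussian models it is parametric in every graph.

Coverage is uniform over models, but the constants in the rates depend on $P$. The bounds are sharp within the linear class, and we make no claim about nonlinear mechanisms. Like [1], we analyze the global optima of the program and do not address how to compute them. It would be useful to characterize the graphs in which Gaussian latent variables do not slow the rate.

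## Appendix A. Proof of Theorem 1

We argue for upper bounds, since replacing $\tau$ by $-\tau$ handles lower bounds. The constant $K$ may change between lines but never depends on the candidate model. We write $\mathbb B_\rho$ for the open ball of radius $\rho$ about the origin.

### Cited results and conventions

- **Cramér** (see [11]). If a sum of independent real random variables is Gaussian, then so is each summand.
- **Marcinkiewicz** (see [11]). If a characteristic function equals the exponential of a polynomial near zero, then its law is Gaussian.
- **Kurdyka–Spodzieja** [12], in degree two. If $F$ is a quadratic polynomial map on $\mathbb R^N$ with a zero, then there is $K$ such that, for all $x$,
$$\operatorname{dist}(x,F^{-1}(0))\le K(1+|x|^2)\,|F(x)|^{1/(2\cdot9^{N-1})}.$$

Let $w_v^\top$ be row $v$ of $I-B$. By solving the structural equations and rescaling the latent variables, we can write every model as

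$$V=\nu+\sum_{j=1}^kb_jU_j,\qquad w_v^\top b_j=0\ \text{ for all }v\notin C_j, \tag{4}$$

with unit *columns* $b_j$. If column $j$ of $\Lambda$ is zero, we take any admissible unit $b_j$ and set $U_j=0$. Conversely, any $B$ and any representation (4) with independent $U_j$ define a model, with $\Lambda=(I-B)(b_1,\dots,b_k)$ and $c=(I-B)\nu$.

### Lemmas

For a law $Q$, put $f_Q=1-|\varphi_Q|^2$.

**Lemma 1.** If $\mathrm{MMD}(P,Q)\le\epsilon$ and $0<\rho\le1$, then

$$\int_{\mathbb B_{2\rho}}|f_P-f_Q|\le K\rho^{d/2}\epsilon,\qquad\sup_{\mathbb B_\rho}f_Q\le K\Big(\sup_{\mathbb B_{2\rho}}f_P+\rho^{-d/2}\epsilon\Big),$$

where $K$ depends only on $d$.

*Proof.* We have $|f_P-f_Q|\le2|\varphi_P-\varphi_Q|$, and the standard Gaussian density is bounded below on $\mathbb B_2$. Cauchy–Schwarz gives the first inequality.

For independent $V,V'\sim Q$, we have $f_Q(t)=\mathbb E[1-\cos t^\top(V-V')]$. Since $1-\cos(x+y)\le2(1-\cos x)+2(1-\cos y)$, it follows that $f_Q(t)\le2f_Q(s)+2f_Q(t-s)$. For $t\in\mathbb B_\rho$, averaging over $s\in\mathbb B_\rho$ gives $f_Q(t)\le K\rho^{-d}\int_{\mathbb B_{2\rho}}f_Q$. Now apply the first inequality. ∎

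**Lemma 2.** Let $P$ be the law of $\nu_0+\sum_{i=1}^ra_i\xi_i$, with pairwise non-parallel unit vectors $a_i$ and independent $\xi_i$. Suppose $\xi_1$ is non-Gaussian, and fix $N\ge1$. There is $K$ with the following property. If $Q$ is the law of a finite sum $\nu+\sum_jb_jU_j$ with independent $U_j$, and each $b_j$ is orthogonal to at least one of $u_1,\dots,u_N\in\mathbb R^d$, then

$$\prod_{l=1}^N|u_l^\top a_1|\le K\,\mathrm{MMD}(P,Q)\prod_{l=1}^N|u_l|.$$

In particular, if $Q=P$, then $a_1$ is a multiple of some $b_j$.

*Proof.* Assume $|u_l|=1$ and put $\epsilon=\mathrm{MMD}(P,Q)$. By Lemma 1, there are $\rho,\epsilon_0>0$, depending only on $P$, such that $f_P,f_Q\le1/2$ on $\mathbb B_\rho$ when $\epsilon\le\epsilon_0$. For $\epsilon>\epsilon_0$ the claim holds with $K=1/\epsilon_0$, so assume $\epsilon\le\epsilon_0$.

On $\mathbb B_\rho$, set $h_P=-\log(1-f_P)$ and $h_Q=-\log(1-f_Q)$. Lemma 1 gives $\int_{\mathbb B_\rho}|h_P-h_Q|\le K\epsilon$. By independence, $h_P=\sum_ih_i$, where $h_i(t)=-\log|\varphi_{\xi_i}(a_i^\top t)|^2$. Likewise, $h_Q$ is a sum of functions of the forms $b_j^\top t$. All summands are nonnegative, hence finite and continuous on $\mathbb B_\rho$.

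For each $i\ge2$, fix a unit vector $z_i\perp a_i$ with $z_i^\top a_1\ne0$. Consider the operator

$$\mathcal D=\prod_{l=1}^N\partial_{u_l}\prod_{i=2}^r\partial_{z_i},$$

of order $q=N+r-1$, acting on distributions on $\mathbb B_\rho$. A function of $b^\top t$ is annihilated by $\partial_u$ when $u\perp b$. Therefore

$$\mathcal Dh_Q=0,\qquad\mathcal Dh_P=\prod_l(u_l^\top a_1)\prod_{i\ge2}(z_i^\top a_1)\;\partial_{a_1}^qh_1 .$$

The distribution $\partial_{a_1}^qh_1$ is nonzero. Otherwise $\log|\varphi_{\xi_1}|^2$ would be a polynomial near zero. By Marcinkiewicz's theorem, the difference of two independent copies of $\xi_1$ would be Gaussian, and by Cramér's theorem so would $\xi_1$.

Fix $\psi\in C_c^\infty(\mathbb B_\rho)$ with $\langle\partial_{a_1}^qh_1,\psi\rangle=1$. This choice does not depend on $Q$ or on the $u_l$. Then

$$\prod_l|u_l^\top a_1|\prod_{i\ge2}|z_i^\top a_1|=\Big|\int(h_P-h_Q)\,\mathcal D\psi\Big|\le K\epsilon,$$

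because $\mathcal D\psi$ is bounded uniformly over unit directions.

For the last claim, suppose $a_1$ is a multiple of no $b_j$. Choosing $u_j\perp b_j$ with $u_j^\top a_1\ne0$ then contradicts the inequality at $\epsilon=0$. ∎

In Lemmas 3 and 4, the true model is non-Gaussian. Dropping its inactive latent variables and merging parallel columns, we write $P$ as the law of

$$\nu_0+\sum_{i=1}^ra_i\xi_i, \tag{5}$$

with pairwise non-parallel unit vectors $a_i$ and independent $\xi_i$. By Cramér's theorem, every $\xi_i$ is non-Gaussian.

**Lemma 3.** There is $K$, depending only on $\mathcal G$ and $P$, such that every $\mathcal M\in\mathfrak L_\infty$ admits disjoint sets $J_1,\dots,J_r\subseteq[k]$ with the following property. Call $H\subseteq[d]$ *forbidden for $i$* if there is no $j\in J_i$ with $H\subseteq C_j$. For every such $H$,

$$\prod_{v\in H}|w_v^\top a_i|\le K\,\mathrm{MMD}(P_{\mathcal M},P)\prod_{v\in H}|w_v|. \tag{6}$$

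Empty products equal one.

*Proof.* Choose $\zeta\in(0,1)$ so small that no line through the origin is at distance less than $\zeta$ from two different $a_i$. The sets $J_i=\{j:\operatorname{dist}(a_i,\mathbb Rb_j)<\zeta\}$ are then disjoint.

Fix $i$ and a set $H$ forbidden for $i$. For each $j\notin J_i$, choose a unit vector $u_j\perp b_j$ with $u_j^\top a_i\ge\zeta$. For each $j\in J_i$, there is $v\in H\setminus C_j$, and $w_v\perp b_j$ by (4). Thus Lemma 2 applies to $a_i$ and the family $(w_v)_{v\in H},(u_j)_{j\notin J_i}$, which has at most $d+k$ members. Dividing by $\prod_{j\notin J_i}u_j^\top a_i\ge\zeta^k$ gives (6). ∎

For $v\in[d]$ and $\sigma\in\{\pm1\}^r$, let $\Pi_{v,\sigma}(R)$ be the polytope of vectors $x\in\mathbb R^d$ satisfying:

- $x_v=1$, $|x_u|\le R$ for observed parents $u$ of $v$, and $x_u=0$ for all other $u$;
- $\sigma_i\,x^\top a_i\ge0$ for all $i$.

Let $\eta(R)>0$ be the minimum of $1$ and all nonzero values $|x^\top a_i|$ at the vertices of these finitely many polytopes.

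**Lemma 4 (Rounding).** Suppose the true model lies in $\mathfrak L_R$, with $R<\infty$. Every $\mathcal M\in\mathfrak L_R$ with $\mathrm{MMD}(P_{\mathcal M},P)\le\epsilon$ satisfies

$$\tau(B)\le\overline\tau_R+K(1+R)^{2d}\eta(R)^{-d}\epsilon, \tag{7}$$

where $K$ does not depend on $R$.

*Proof.* Each row $w_v$ lies in some $\Pi_{v,\sigma}(R)$ and is a convex combination of its vertices. Let $\tilde w_v$ be a random vertex of that polytope with mean $w_v$, drawn independently for different $v$. Let $I-\tilde B$ have these rows. A directed path enters each node at most once, so each monomial in (1) contains at most one entry from each row. Hence

$$\mathbb E\,\tau(\tilde B)=\tau(B).$$

The form $x^\top a_i$ does not change sign on the polytope, so $\mathbb E|\tilde w_v^\top a_i|=|w_v^\top a_i|$. By Markov's inequality,

$$\Pr(\tilde w_v^\top a_i\ne0)\le|w_v^\top a_i|/\eta(R).$$

Put $H_i=\{v:\tilde w_v^\top a_i\ne0\}$. If $H$ is forbidden for $i$, then independence, (6) and $|w_v|\le\sqrt d(1+R)$ give

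$$\Pr(H_i=H)\le\eta(R)^{-d}\prod_{v\in H}|w_v^\top a_i|\le K(1+R)^d\eta(R)^{-d}\epsilon .$$

There are at most $r2^d$ pairs $(i,H)$. So the event $\mathcal A$ that some $H_i$ is forbidden for $i$ obeys the same bound with a larger $K$.

Outside $\mathcal A$, each $i$ has an index $\pi(i)\in J_i$ with $H_i\subseteq C_{\pi(i)}$. The map $\pi$ is injective because the $J_i$ are disjoint. Assign column $a_i$ and variable $\xi_i$ to latent node $\pi(i)$, make the other latent nodes inactive, and use the shift $\nu_0$. Condition (4) holds for $\tilde B$, and the resulting model has law exactly $P$ by (5). Thus $\tau(\tilde B)\le\overline\tau_R$ outside $\mathcal A$.

By (1), $|\tau|\le(1+R)^d$ on $\mathfrak L_R$. Taking expectations gives $\tau(B)\le\overline\tau_R+2(1+R)^d\Pr(\mathcal A)$, which is (7). ∎

The last lemma treats Gaussian data. The candidate model need not be Gaussian or have any moments.

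**Lemma 5.** Let $P$ be Gaussian with covariance $\Sigma$, possibly singular. If a model (4) has law $Q$ with $\mathrm{MMD}(P,Q)\le\epsilon$, where $0<\epsilon\le1$, then there are $s_j\ge0$ such that

$$\Big\|\Sigma-\sum_js_jb_jb_j^\top\Big\|\le K\epsilon^{4/(d+8)},$$

where $K$ depends only on $d$, $k$ and $\Sigma$.

*Proof.* Put $\rho=\epsilon^{2/(d+8)}$, so that $\rho^{-d/2}\epsilon=\rho^4$. Since $f_P(t)=t^\top\Sigma t+O(|t|^4)$, Lemma 1 gives $f_Q\le K\rho^2$ on $\mathbb B_\rho$.

Let $f_j(t)=1-|\varphi_{U_j}(b_j^\top t)|^2$. From $1-f_Q=\prod_j(1-f_j)$ we obtain $0\le f_j\le f_Q$ and

$$0\le\sum_jf_j-f_Q\le\sum_{j<j'}f_jf_{j'}\le K\rho^4\quad\text{on }\mathbb B_\rho.$$

Together with the first inequality of Lemma 1, this gives

$$\int_{\mathbb B_\rho}\Big|t^\top\Sigma t-\sum_jf_j(t)\Big|\,dt\le K\rho^{d+4}. \tag{8}$$

Let $\kappa$ be the self-convolution of a smooth even probability density supported in $\mathbb B_{1/2}$, and put $\kappa_\rho(t)=\rho^{-d}\kappa(t/\rho)$. Its Fourier transform $\hat\kappa_\rho$ is nonnegative. Define $\mathcal L(h)=\frac12\int h\,\nabla^2\kappa_\rho$. Integration by parts gives

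$$\mathcal L(t^\top\Sigma t)=\Sigma,\qquad\mathcal L\big(1-\cos(x\,b^\top t)\big)=\tfrac12x^2\hat\kappa_\rho(xb)\,bb^\top .$$

Each $f_j$ is an average over $x$ of the uniformly bounded functions $1-\cos(x\,b_j^\top t)$. By Fubini's theorem, $\mathcal L(f_j)=s_jb_jb_j^\top$ with $0\le s_j<\infty$. Since $\|\nabla^2\kappa_\rho\|\le K\rho^{-d-2}$, (8) bounds the required norm by $K\rho^2$. ∎

### Proof of the theorem

Define

$$\omega(\alpha)=\sup\big\{\operatorname{dist}(\tau(B),[\underline\tau_R,\overline\tau_R]):\ \mathcal M\in\mathfrak L_R,\ \mathrm{MMD}(P_{\mathcal M},P)\le2\alpha\big\}.$$

If $D(P^n,P)\le\alpha_n$, every compatible model in $\mathfrak L_R$ is feasible in (2). Also, every feasible model satisfies $\mathrm{MMD}(P_{\mathcal M},P)\le2\alpha_n$. This proves (3).

*Part 1.* Suppose the claim fails. Then there are models in $\mathfrak L_R$ whose laws $Q_n$ converge weakly to $P$ and whose effects stay a positive distance from $[\underline\tau_R,\overline\tau_R]$. Write them in the form (4), shifting so that each $U_{jn}$ has median zero.

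Given $0<\zeta<1/2$, choose $L$ with $Q_n(|V|\le L)\ge1-\zeta$ for all $n$. The variable $b_{jn}^\top V$ is $U_{jn}$ plus an independent term. Conditioning on that term shows that some interval of length $2L$ contains $U_{jn}$ with probability at least $1-\zeta$. This interval contains the median, so $\Pr(|U_{jn}|\le2L)\ge1-\zeta$.

The latent laws are therefore tight, and consequently the shifts $\nu_n$ are bounded. Along a subsequence, $B_n$, $\nu_n$, the unit columns and the latent laws all converge. The limit satisfies (4) and has law $P$. Its effect lies in $\mathcal I_R$, which contradicts the continuity of $\tau$.

*Part 2.* Apply Lemma 4 with $\epsilon=2\alpha$.

*Part 3.* Since $\omega$ is bounded, assume $\epsilon=2\alpha\le1$. Given a model within MMD $\epsilon$ of $P$, take the $s_j$ from Lemma 5 and let $\Lambda'$ have columns $\sqrt{s_j}(I-B)b_j$. This matrix has the required zero pattern. Taking traces in Lemma 5 gives $\sum_js_j\le K$.

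Consider the quadratic map on $\mathbb R^{|E|}$ defined by

$$F(B,\Lambda)=(I-B)\Sigma(I-B)^\top-\Lambda\Lambda^\top .$$

Each zero of $F$ gives a compatible model with standard Gaussian latent variables, and the true model supplies a zero. With $K$ independent of $R$,

$$|(B,\Lambda')|\le K(1+R),\qquad|F(B,\Lambda')|\le K(1+R)^2\epsilon^{4/(d+8)}.$$

To keep the coefficients bounded, append to $F$ the components $B_{vu}^2+z_{vu}^2-R^2$, with one new variable $z_{vu}$ for each observed edge. At our point these components vanish for suitable $|z_{vu}|\le R$. The enlarged map has at most $2|E|$ variables and still has a zero. By the Kurdyka–Spodzieja inequality, it has a zero within distance $K\epsilon^\gamma$ of our point, where $K$ may now depend on $R$. Here we used

$$\frac4{d+8}\cdot\frac1{2\cdot9^{2|E|-1}}=\frac{18}{(d+8)81^{|E|}}\ge\gamma .$$

That zero gives a compatible model in $\mathfrak L_R$. Since $\tau$ is Lipschitz on bounded sets, the claim follows. ∎

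**Remark.** Lemma 4 uses only that $\tau$ is affine in each row of $B$. Theorem 1 therefore also holds for direct and path-specific effects.

## Appendix B. Proof of Theorem 2

Take $n$ so large that $R_n\ge1$, $2\alpha_n\le1$ and the true model lies in $\mathfrak L_{R_n}$.

*Part 1.* For a compatible model, (6) shows that $\{v:w_v^\top a_i\ne0\}$ is not forbidden for $i$. Together with the construction in Lemma 4, this shows that the compatible coefficient matrices form the set

$$\bigcup_{\pi:[r]\to[k]\text{ injective}}S_\pi,\qquad S_\pi=\{B:\ w_v^\top a_i=0\text{ for all }i\text{ and all }v\notin C_{\pi(i)}\}. \tag{9}$$

Each nonempty $S_\pi$ is a product of affine spaces, one for each row. If $\tau$ is not constant on $S_\pi$, it takes different values at two points that differ in a single row. On the line through these points, $\tau$ is affine and takes every real value. Hence $\mathcal I_\infty$ is finite or equals $\mathbb R$. If it is finite, then $\mathcal I_R=\mathcal I_\infty$ for all large $R$.

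It remains to bound $\eta(R)$ from below. A vertex of $\Pi_{v,\sigma}(R)$ solves $d$ linearly independent equations chosen from $x_v=1$, $x_u=0$, $x_u=\pm R$ and $x^\top a_i=0$. The values $x^\top a_i$ at vertices therefore belong to a fixed finite list of affine functions of $R$. Each such function is either identically zero or bounded away from zero for large $R$. Thus $\liminf_{R\to\infty}\eta(R)>0$, and (7) gives the claim.

*Part 2.* Put $\epsilon=2\alpha_n$. Apply the Kurdyka–Spodzieja inequality to the map $F$ of Appendix A without the variables $z_{vu}$. This map does not depend on $R_n$. We obtain a zero within distance $KR_n^3\epsilon^\gamma$ of $(B,\Lambda')$. Both points have norm at most $KR_n^3$, and $\tau$ has degree at most $d-1$. Their effects therefore differ by at most $KR_n^{3d}\epsilon^\gamma$, and the effect at the zero belongs to $\mathcal I_\infty$. ∎

## Appendix C. Proof of Theorem 3

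Parts 1 and 2 use a two-point argument. Suppose $P_0$ and $P_1$ are laws of models in $\mathfrak L_R$, the second with effect $\tau_1$, and $n\,\mathrm{KL}(P_0\|P_1)\le1/8$. By Pinsker's inequality, the laws of the samples are within total variation $1/4$. Every valid upper bound therefore satisfies

$$\Pr\nolimits_{P_0}(\tilde u_n\ge\tau_1)\ge1/2. \tag{10}$$

### Part 1

Take $T=U_1$ and $Y=sT+U_2$, with private noises $U_1$ uniform on $\{\pm1\}$ and $U_2$ standard Laplace. At $s=0$, a compatible effect $\tau$ satisfies $\operatorname{Cov}(Y-\tau T,T)=0$, so $\overline\tau_R=0$. For $s>0$, we have $\mathrm{KL}(P_0\|P_s)=e^{-s}-1+s\le s^2/2$. Apply (10) with $s=1/(2\sqrt n)$. ∎

### Part 2

We build the graph from blocks. A block consists of an observed *head* and at most two observed parents. Its only observed edges run from the parents to the head.

Take one block without parents and one with coefficient $x_0$. For each $l\in[m]$, take three further blocks with coefficients $x_l$, $y_l$ and $(z_l,q_l)$. The target effect is $x_m$. For $s\in[0,1]$, consider the equations

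$$x_0-s=0,\qquad q_l-x_{l-1}=0,\quad z_l-y_l=0,\quad y_l-x_l=0,\quad z_lx_l-q_l=0. \tag{11}$$

Each equation *links* two blocks, with the first linking $x_0$ to the block without parents. No pair is linked twice, and each block has at most three links. If blocks $a,b$ have coefficient vectors $\beta_a,\beta_b$, the left side of their equation can be written as $(1,-\beta_a^\top)\Gamma_{ab}(1,-\beta_b^\top)^\top$, where $\Gamma_{ab}$ has entries in $[-1,1]$.

List the head first in each block. Let $\Sigma_s$ be the symmetric matrix with identity diagonal blocks, off-diagonal blocks $\Gamma_{ab}/100$ for linked pairs, and zeros elsewhere. In each row, the absolute values of the off-diagonal entries sum to at most $0.09$. Put $P_s=N(0,\Sigma_s)$.

Give each observed node a private latent variable. Also give a shared latent variable to each pair of nodes in the same block or in linked blocks, unless both are heads. The graph has $O(m)$ nodes and edges.

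In any model with law $P_0$, the residuals of two heads share no latent variable, so they are uncorrelated. This gives (11) with $s=0$. Hence $x_0=0$ and $x_l^2=x_{l-1}$ for all $l$, so $\overline\tau_R=0$ at $P_0$.

For $s\ge0$, solve (11) by $x_l=y_l=z_l=s^{2^{-l}}$ and $q_l=x_{l-1}$, and put $\Omega=(I-B)\Sigma_s(I-B)^\top$. Its off-diagonal entries vanish at all pairs without a shared latent variable. Since $B\to0$ as $s\to0$, the matrix $\Omega$ is diagonally dominant for small $s\ge0$. It therefore equals

$$\sum_{u<v}|\Omega_{uv}|\,(e_u+\operatorname{sgn}(\Omega_{uv})e_v)(e_u+\operatorname{sgn}(\Omega_{uv})e_v)^\top$$

plus a nonnegative diagonal matrix. This is $\Lambda\Lambda^\top$ for an admissible $\Lambda$. So $P_s$ is the law of a Gaussian model in $\mathfrak L_1$ with effect $s^{2^{-m}}$.

The matrix $\Sigma_s$ is affine in $s$ and uniformly positive definite, so $\mathrm{KL}(P_0\|P_s)\le Ks^2$. Apply (10) with $s=(8Kn)^{-1/2}$. ∎

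### Parts 3 and 4

Consider $T\to Y$ with latent child sets $\{T\}$, $\{T,Y\}$ and $\{Y\}$. Let $G\sim N(0,1)$, $U\sim\mathrm{Unif}[0,1]$ and $\xi$ be independent, with $\xi$ of finite variance. Let $P_\xi$ be the law of

$$(T,Y)=(G+U,\ -U+\xi).$$

This model has effect zero. We say that $\xi$ *has the factor* $N(0,\tau)$ if its law is the convolution of $N(0,\tau)$ with another law.

**Lemma 6.** A number $\tau>0$ is the effect of a model with law $P_\xi$ if and only if $\xi$ has the factor $N(0,\tau)$.

*Proof.* Suppose $\xi$ has this factor, and let $\xi'$ have the complementary law. Take independent centered Gaussians $G_1,G_2$ with variances $1/(1+\tau)$ and $\tau/(1+\tau)$. The vector $(1,\tau)G_1+(1,-1)G_2$ has covariance $\operatorname{diag}(1,\tau)$. Hence

$$(1,\tau)G_1+(1,-1)(U+G_2)+(0,1)\xi'$$

has law $P_\xi$, and it is a model with effect $\tau$.

Conversely, take a model with law $P_\xi$ and effect $\tau>0$. Its two private columns are parallel to $(1,\tau)$ and $(0,1)$. By Lemma 2, its remaining column is parallel to $(1,-1)$. Up to a shift, it is therefore

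$$(1,\tau)U_1'+(1,-1)U_2'+(0,1)U_3'.$$

The direction $(1,\tau)$ does not occur in the true model. Lemma 2, with the two models interchanged, shows that $U_1'$ is Gaussian. All $U_j'$ have finite variance, being independent summands of variables with finite variance.

Computing $\operatorname{Cov}(T,T+Y)$ in both models gives $(1+\tau)\operatorname{Var}U_1'=1$. So $(1+\tau)U_1'$ has variance $1+\tau$. Comparing the laws of $T+Y$, we see that $G+\xi$ and $(1+\tau)U_1'+U_3'$ agree in law up to a shift. Dividing their characteristic functions by $e^{-t^2/2}$ gives the claim. ∎

For a probability vector $p=(p_l)_{l\ge1}$ with $p_1,p_2>0$, let $\xi\sim\sum_lp_lN(0,1/l)$. This law has positive excess kurtosis, so it is non-Gaussian.

- If $p$ has support $[L]$, then $\xi$ has the factor $N(0,\tau)$ for every $\tau\le1/L$.
- If $p$ has full support, then $\xi$ has no factor $N(0,\tau)$ with $\tau>0$. Such a factor would give $p_le^{-t^2/(2l)}\le\varphi_\xi(t)\le e^{-\tau t^2/2}$, which fails for $1/l<\tau$ and large $t$.

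**Lemma 7.** Suppose each observation is a fixed function of $\xi$ and of independent variables with fixed laws. Let $A_n^L$ be events determined by $n$ observations. Assume that $\Pr_p(A_n^L)\to1$ as $n\to\infty$ for every $L\ge2$ and every $p$ with support $[L]$. Then, for any prescribed integers $N_L$, there are $n_L\ge N_L$ and a vector $p$ of full support such that $\Pr_p(A^L_{n_L})\ge1/2$ for all $L\ge2$.

*Proof.* Start with $p^{(2)}=(1/2,1/2,0,\dots)$. Given $p^{(L)}$, choose $n_L\ge N_L$, larger than all earlier choices, such that $\Pr_{p^{(L)}}(A^L_{n_L})\ge3/4$. Obtain $p^{(L+1)}$ by mixing $p^{(L)}$ with the point mass at $L+1$, giving the latter weight $2^{-L-1}/n_L$.

The limit $p$ has full support and is within total variation $2^{-L}/n_L$ of $p^{(L)}$. The corresponding laws of $n_L$ observations are therefore within total variation $1/4$. ∎

*Proof of part 3.* Suppose the error is $O_P(r_n)$ for every $p$. For support $[L]$, Lemma 6 gives $\overline\tau_R\ge1/L$. So the events $A_n^L=\{\tilde u_n\ge1/(2L)\}$ satisfy the hypothesis of Lemma 7. Choose $N_L\ge L$ such that $r_n\le L^{-2}$ for $n\ge N_L$. For the resulting $p$ of full support, $\overline\tau_R=0$, while $\Pr_p(\tilde u_{n_L}/r_{n_L}\ge L/2)\ge1/2$ for all $L$. This is a contradiction. ∎

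*Proof of part 4.* Take $Z\to T\to Y$, with coefficients $\beta$ and $\tau$. One latent variable has the single child $Z$, so its column is parallel to $b=(1,\beta,\beta\tau)$. Three others have all observed nodes as children, so their columns are arbitrary.

Use the basis $g=(1,0,1)$, $e=(0,1,0)$, $a=(1,1,0)$. With a further independent $W\sim\mathrm{Unif}[0,1]$, let

$$V=g(G+U)+e(-U+\xi)+aW.$$

This is a model with $\beta=1$, $\tau=0$ and exactly one Gaussian latent variable.

Suppose $p$ has support $[L]$. For every $0<\beta\le1/L$, the construction in Lemma 6 represents this law with columns $g+\beta e$, $g-e$, $e$ and $a$. Since $g+\beta e=(1,\beta,1)$, this is a model with effect $1/\beta$. Hence $\overline\tau_\infty=\infty$.

Now suppose $p$ has full support and some compatible model has $\tau>0$. Then $b$ is parallel to none of $g$, $g-e$, $e$ and $a$. By Lemma 2, this model is, up to a shift,

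$$bU_1'+(g-e)U_2'+eU_3'+aU_4'.$$

Write $b=xg+ye+za$, so that $x=\beta\tau$, $x+z=1$ and $y+z=\beta$. Let $S_1,S_2,S_3$ be the coordinates of $V$ in this basis. As before, all variances are finite, and comparing the two models gives

$$1=\operatorname{Cov}(S_1,S_1+S_2)=x(x+y)\operatorname{Var}U_1',\qquad0=\operatorname{Cov}(S_1,S_3)=xz\operatorname{Var}U_1'.$$

Thus $z=0$, $x=1$ and $y=1/\tau>0$. The pair $(S_1,S_2)$ is then a two-node model with law $P_\xi$ and positive effect, contrary to Lemma 6. Hence $\overline\tau_\infty=0$.

For a consistent estimator, the events $A_n^L=\{\tilde u_n\ge1\}$ would satisfy the hypothesis of Lemma 7. Taking $N_L=L$ gives a vector $p$ of full support at which consistency fails. ∎

## Appendix D. Proof of Corollary 1

Since $\|\Phi\|=1$, we have $\mathbb E\,\mathrm{MMD}(P^n,P)^2\le1/n$. Changing one observation changes this MMD by at most $\sqrt2/n$. As in [8], McDiarmid's inequality then gives

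$$\mathrm{MMD}(P^n,P)\le\big(1+\sqrt{\log(1/\delta)}\big)/\sqrt n$$

with probability at least $1-\delta$. On this event, Theorem 1 gives (3) for $\mathfrak L_R$. The upper inequalities in (3) pass to the smaller class $\mathfrak N_R^n$.

For the lower inequalities, it suffices to approximate each compatible model within MMD $(k+1)/\sqrt n$ by a member of $\mathfrak N_R^n$ with the same $B$. We use Maurey's sampling argument [13].

Fix $j$ and put $\Psi(u)=\mathbb E[\Phi(V)\mid U_j=u]$, which has norm at most one. The average of $n$ independent copies of $\Psi(U_j)$ is within $n^{-1/2}$ of $\mathbb E\Phi(V)$ in root mean square. So the law of $U_j$ can be replaced by the empirical law of some $n$ points, at a cost of at most $n^{-1/2}$ in MMD. Do this successively for $j=1,\dots,k$.

Each new latent variable is a step function of a uniform input with at most $n-1$ jumps. Such a function is an almost everywhere limit of ReLU networks with two hidden units per jump. By weak convergence, this last replacement can be made to cost at most $n^{-1/2}$ in total. The ATE statement follows from $\mathrm{ATE}=(t-t_0)\tau(B)$. ∎

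## Appendix E. Proof of Proposition 1

Let $A=(a_1,\dots,a_k)$ and $A_\theta=(b_1,\dots,b_k)$ be the unnormalized matrices $(I-B)^{-1}\Lambda$ of the true model and of a candidate $\theta=(B,\Lambda)\in\Theta$. Suppose their laws are within $W_1$-distance $\epsilon$. Since $\tau$ is bounded and Lipschitz on $\Theta$, it suffices to find a compatible parameter within $K\sqrt\epsilon$ of $\theta$ for small $\epsilon$.

All laws in the class have support in one compact set. Their moments, and hence their cumulants, of any fixed order are therefore Lipschitz in $W_1$. The cumulant tensor of order $2l$ is $\kappa_{2l}\sum_jb_j^{\otimes2l}$. Here $\kappa_{2l}$ is the Bernoulli number of index $2l$ divided by $2l$, which is nonzero. Consequently, every even polynomial $h$ satisfies

$$\Big|\sum_jh(b_j)-\sum_jh(a_j)\Big|\le K_h\epsilon. \tag{12}$$

Let $\mathcal Z=\{\pm a_1,\dots,\pm a_k\}$, as a set. The even polynomial $\prod_{z\in\mathcal Z}|x-z|^2$ is at least a positive multiple of $\operatorname{dist}(x,\mathcal Z)^2$. By (12), each $b_j$ is within $K\sqrt\epsilon$ of some $\bar b_j\in\mathcal Z$.

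For each $z\in\mathcal Z$, apply (12) to $\prod_{z'\in\mathcal Z\setminus\{\pm z\}}|x-z'|^2$. The number of $\bar b_j$ equal to $\pm z$ then differs from the number of $a_j$ equal to $\pm z$ by $O(\sqrt\epsilon)$. For small $\epsilon$ these numbers coincide. Thus $\bar A=(\bar b_1,\dots,\bar b_k)$ is a signed column permutation of $A$.

By symmetry of the uniform law, $\bar AU$ and $AU$ agree in law up to the shift $(\bar A-A)\mathbf 1/2$. Comparing means shows that this shift is $O(\sqrt\epsilon)$. It has finitely many possible values, so it vanishes for small $\epsilon$.

Every solution in $\Theta$ of the linear system $(I-B)\bar A=\Lambda$ is therefore compatible, and $\theta$ solves this system with residual $O(\sqrt\epsilon)$. There are finitely many such systems. Those without a solution in $\Theta$ have residual bounded below on $\Theta$, so they do not occur for small $\epsilon$. Hoffman's bound [9] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. It gives a compatible parameter within $K\sqrt\epsilon$ of $\theta$.

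For sharpness, use the two-node graph of Lemma 6 with $\Theta=[-1,1]^{|E|}$. For $0\le s\le1/2$, let $P_s$ be the law of

$$T=U_1+U_2,\qquad Y=sT-2sU_2+U_3=U_3+s(U_1-U_2).$$

At $P_0$, the argument above shows that the private column of $T$, a multiple of $(1,\tau)$, must be $\pm(1,0)$ or $\pm(0,1)$. So the sharp upper bound is zero.

For a 1-Lipschitz function $f$, the map $x\mapsto\int_0^1f(t,u+x)\,du$ has a 2-Lipschitz derivative. Since $\mathbb E[U_1-U_2\mid T]=0$, Taylor's formula gives $W_1(P_s,P_0)\le s^2$. If $W_1(P^n,P_0)\le\alpha_n/2$ and $\alpha_n\le1/2$, the model with $s=\sqrt{\alpha_n/2}$ is feasible. Hence $\hat u_n\ge\sqrt{\alpha_n/2}$. ∎
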